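# Generalized Label Shift Bound via a Residual Identity: Proof and Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disagreement between source and target labeling rules is a central term in error bounds for domain adaptation. For Generalized Label Shift (GLS), Luo and Ren bounded this term by a conditional discrepancy, an adjusted marginal discrepancy and a label discrepancy. We prove their theorem with one linear identity and the triangle inequality. The proof uses no auxiliary result, density ratio or case distinction, and it covers any number of classes. All distances and coefficients are explicit, and we determine in what sense they are optimal. The comparison between conditional and covariate adaptation follows, together with the exact conditions under which it is strict.

## 1 Introduction

Dataset shift arises when a predictor is trained under one joint distribution of covariate $X$ and label $Y$, the source $P^s$, and is used under another, the target $P^t$. A learning theory for this situation has to say which differences between the domains affect the target error. Three settings are usually distinguished.

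**(I)** In covariate shift, $P_X$ may move while $P_{Y|X}$ stays fixed.

**(II)** In label shift, $P_Y$ may move while $P_{X|Y}$ stays fixed.

**(III)** In GLS, as the term is used in [1], both $P_Y$ and $P_{X|Y}$ may move.

In the last two settings, the labeling rules $f_s(x)=p^s_{y_2|x}$ and $f_t(x)=p^t_{y_2|x}$ generally differ. Their disagreement is measured by

$$
\beta^*=\min\big\{\mathbb E_{X^s}|f_s-f_t|,\ \mathbb E_{X^t}|f_s-f_t|\big\}.
$$

The main theorem of Luo and Ren [1, Theorem 1] states that

$$
\beta^*\le \eta\,D_1(P^s_{X|y_2}\|P^t_{X|y_2})+D_2(P^{\tilde s}_X\|P^t_X)+\delta\,D_3(P^s_Y\|P^t_Y). \tag{1}
$$

Here $P^{\tilde s}_X=\sum_i p^t_{y_i}P^s_{X|y_i}$ is the adjusted source distribution and $\eta=\min\{p^s_{y_2},p^t_{y_2}\}$. The $D_i$ are statistical distances, and $\delta$ depends on the conditional distributions.

The statement in [1] gives no formulas for $D_1,D_2,D_3$ or $\delta$. A proof at full strength must therefore supply them, and they must be small enough to yield the comparison of adaptation models in [1, Corollary 1]. The contributions of this paper are the following.

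- We prove (1) from the definitions by a single identity. The bound holds for the target expectation itself, with arbitrary supports and possibly zero priors.
- We recover the comparison between conditional and covariate adaptation, and identify the two degenerate cases in which its strict inequality fails.
- We show that the short proof does not rely on inflated distances. In the binary setting of [1], our $D_1$ is the smallest possible, the constant in $D_2$ is optimal, and $D_3$ is forced by the comparison.

## 2 Related Works

Section 2.1 recalls error bounds under dataset shift, and Section 2.2 recalls the calculations closest to ours. None of these results is used in the proofs.

### 2.1 Bounds under Dataset Shift

**Covariate Adaptation.** Ben-David *et al.* [2] controlled the target error through the source error and a divergence between marginals. They did so both with a joint optimal risk and, in a total variation version, with the term $\beta^*$. Zhao *et al.* [3] combined $\beta^*$ with a hypothesis-dependent divergence, and showed that aligning marginals can be harmful when the priors differ.

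**Conditional Adaptation.** Zhang *et al.* [4] studied simultaneous changes of priors and conditionals. Tachet des Combes *et al.* [5, Theorem 3.1] bounded the error gap of a classifier by a conditional term plus a prior discrepancy multiplied by a class-wise error. Our label term follows that pattern, with $f_s$ in place of the classifier. Other decompositions use the Jensen–Shannon divergence [6] or total variation [7]. These results bound differences of risks, whereas (1) concerns the labeling rules.

The arXiv text of [1] does not contain the proof of (1), and we have not seen its supplementary file. We therefore cannot compare the two arguments line by line or exclude overlap between them. We know of no other proof of (1).

### 2.2 Labeling Rules and Discriminability

**Labeling Rules.** A standard way to compare conditional probabilities is to multiply their difference by one marginal density, and then add and subtract a mixed term. We use this device. In its usual form it gives $\beta^*\le\|P^s_{XY}-P^t_{XY}\|_1$. Under binary label shift, the right side equals $2|p^s_{y_2}-p^t_{y_2}|$. That is too large for [1, Corollary 1], which needs a coefficient below $1$.

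**Discriminability.** Tasche [8, Section 3] proved that, under binary label shift,

$$
\mathbb E_{X^t}f_s=(1-R^2)\,p^s_{y_2}+R^2\,p^t_{y_2},
\qquad R^2=\frac{\operatorname{Var}_{X^s}(f_s)}{p^s_{y_1}p^s_{y_2}}.
$$

This is the integral of our identity in the special case of two classes and no conditional shift. The quantity $R^2$ is the population form of Tjur's coefficient of discrimination [9].

## 3 Theoretical Insight

We first fix the notation and define the residuals of the source labeling rule. We then prove the bound and apply it to the two kinds of adaptation.

### 3.1 A View via Residuals

Let $Y$ take values in $\{y_1,\dots,y_c\}$, where $c\ge2$. Write $a_i=p^s_{y_i}$ and $b_i=p^t_{y_i}$. Let $s_i$ and $t_i$ be the densities of $P^s_{X|y_i}$ and $P^t_{X|y_i}$ with respect to a common measure, for example the sum of these $2c$ distributions. A class with zero prior may be given any conditional distribution. Integrals and the $L^1$ norm $\|\cdot\|$ refer to the common measure, and identities between functions hold almost everywhere.

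The source, target and adjusted source densities are

$$
s=\sum_i a_is_i,\qquad t=\sum_i b_it_i,\qquad \tilde s=\sum_i b_is_i.
$$

The labeling rules are any measurable functions with values in $[0,1]$ that satisfy Bayes' rule:

$$
f_s\,s=a_2s_2,\qquad f_t\,t=b_2t_2. \tag{2}
$$

We take the distances in (1) to be

$$
D_1=\|s_2-t_2\|,\qquad D_2=\|\tilde s-t\|,\qquad D_3=\max_i|a_i-b_i|.
$$

Finally, define the residual of $f_s$ on class $y_i$, and the sum of its class-wise mean absolute errors, by

$$
r_i=\mathbf 1_{\{i=2\}}-f_s,\qquad \kappa=\sum_i\|r_is_i\|.
$$

Since $|r_i|\le1$, we have $\kappa\le c$.

### 3.2 Bound for the Labeling Rules

**Theorem 1.** *For every $\delta\ge\kappa+D_1$,*

$$
\beta^*\le\mathbb E_{X^t}|f_s-f_t|\le\eta D_1+D_2+\delta D_3.
$$

*In particular, (1) holds with $\delta=c+D_1$, which depends only on the conditional distributions.*

*Proof.* We have $\sum_i b_ir_is_i=b_2s_2-f_s\tilde s$, while $\sum_i a_ir_is_i=a_2s_2-f_ss=0$ by (2). Together with $f_tt=b_2t_2$, this gives

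$$
(f_t-f_s)\,t=b_2\,(t_2-s_2)+f_s\,(\tilde s-t)+\sum_i(b_i-a_i)\,r_is_i. \tag{3}
$$

Take $L^1$ norms, and use $0\le f_s\le1$ and $b_2\le\eta+D_3$:

$$
\mathbb E_{X^t}|f_s-f_t|\le b_2D_1+D_2+\kappa D_3\le\eta D_1+D_2+(\kappa+D_1)D_3.\qquad\blacksquare
$$

The three terms of (3) correspond to the three discrepancies in (1). The residuals cancel under the source priors, so only the change of priors appears in the last term. The source expectation in $\beta^*$ never has to be estimated.

This completes the proof of the main theorem. The remaining results concern its consequences and sharpness, and they are proved in the Appendix.

### 3.3 Conditional and Covariate Adaptation

From now on $c=2$, as in the learning theory of [1]. Put $a=a_2$ and $b=b_2$, so that $D_3=|a-b|$, and assume $0<a<1$. Measure the overlap of the source classes by

$$
O=\{s_1s_2>0\},\qquad \omega=\max\Big\{\int_Os_1,\ \int_Os_2\Big\}.
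$$

**Lemma 2.** *We have $\kappa=\int_O s_1s_2/s\le\omega\le1$. Moreover, $\kappa<1$ if and only if the two source conditional distributions differ.*

Theorem 1 therefore holds with $\delta=\omega+D_1$, which again depends only on the conditionals. The finer choice $\delta=\kappa+D_1$ also involves the source prior.

Now apply these results to a representation $Z=G(X)$, which leaves the priors unchanged. Following [1], write $\beta^*_{\rm con}$ for the value of $\beta^*$ under a representation with $P^s_{Z|Y}=P^t_{Z|Y}$. Write $\beta^*_{\rm cov}$ for its value under a representation with $P^s_Z=P^t_Z$.

**Corollary 1.**

*(a) If $P^s_{Z|Y}=P^t_{Z|Y}$, then $D_1=D_2=0$ and $\mathbb E_{Z^t}|f_s-f_t|=\kappa D_3$. If also $P^s_{Z|y_1}\ne P^s_{Z|y_2}$, one may take $\delta=\kappa<1$.*

*(b) If $P^s_Z=P^t_Z$, then $D_3\le\beta^*_{\rm cov}\le\eta D_1+D_3$.*

*(c) With $D_1$ evaluated for the representation in (b), the chain*

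$$
\beta^*_{\rm con}<D_3\le\beta^*_{\rm cov}\le D_1+D_3 \tag{4}
$$

*holds if and only if $a\ne b$ and the representation in (a) satisfies $P^s_{Z|y_1}\ne P^s_{Z|y_2}$.*

The chain (4) is that of [1, Corollary 1], where the two conditions in (c) are not written out. They say that label shift is present and that the representation retains some information about the label. The equality in (a) also follows from Tasche's formula, since $\kappa=1-R^2$ and $f_t-f_s$ has constant sign in that case.

## 4 Sharpness Analysis

We now compare our distances with any others for which (1) could hold.

**Proposition 1.** *Let $D_1',D_2',D_3'$ be discrepancies that vanish on equal arguments, and let $\delta'$ be a finite coefficient, possibly depending on the domains. Suppose that (1) holds with these quantities for all binary source and target domains.*

*(a) For all distributions $P,Q$ with densities $p,q$, we have $D_1'(P\|Q)\ge\|p-q\|$.*

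*(b) If $D_2'$ is $\lambda$ times the $L^1$ distance, then $\lambda\ge1$.*

*(c) If $D_3'\le\beta^*_{\rm cov}\le D_1'+D_3'$ always holds, as in (4), then $D_3'=|a-b|$.*

*(d) If $D_3'=|a-b|$ and $\delta'$ depends only on the conditionals, then $\delta'\ge\omega$ whenever $P^s_{X|Y}=P^t_{X|Y}$.*

By (d), the choice $\delta=\omega+D_1$ is the best prior-free coefficient under conditional invariance. Part (d) also shows how the assertion $\delta<1$ in [1, Corollary 1] must be read. Two distinct nondegenerate Gaussian classes have $\omega=1$, so a coefficient below $1$ must in general depend on the priors, as $\kappa$ does.

The summand $D_1$ in our $\delta$ cannot be dropped either. On a two-point space, take

$$
s_1=t_2=(1,0),\qquad s_2=t_1=(0,1),\qquad a=\tfrac14,\qquad b=\tfrac12.
$$

Then $|f_s-f_t|=1$ at both points, while $\kappa=\omega=D_2=0$, $D_1=2$ and $\eta=D_3=\tfrac14$. With $\delta=\kappa+D_1$, both sides of (1) equal $1$.

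## 5 Conclusion

The GLS bound of Luo and Ren is the triangle inequality applied to the residual identity (3). This derivation makes the distances explicit and needs no assumption on supports, priors or the number of classes. For two classes, it is accurate enough to separate conditional from covariate adaptation. We have shown $D_2$ to be optimal only among multiples of the $L^1$ distance, and the best prior-free $\delta$ for unequal conditionals remains to be determined.

## Appendix: Proofs of the Remaining Results

### A.1 Proof of Lemma 2

Both $s_1$ and $s_2$ vanish where $s=0$, so we work on $\{s>0\}$. By definition, $\kappa=\int k$ with $k=f_ss_1+(1-f_s)s_2$. By (2), $k=s_1s_2/s$, which vanishes outside $O$. The probability density $m=as_1+(1-a)s_2$ satisfies

$$
m-k=\frac{a(1-a)(s_2-s_1)^2}{s}\ge0.
$$

Integrating over $O$ gives $\kappa\le\int_Om\le\omega\le1$. Integrating over $\{s>0\}$ shows that $1-\kappa=0$ exactly when $s_1=s_2$ almost everywhere. $\blacksquare$

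### A.2 Proof of Corollary 1

(a) Here $t_i=s_i$ and $t=\tilde s$, so $D_1=D_2=0$. Identity (3) reduces to $(f_t-f_s)t=(b-a)k$, with $k\ge0$ as in A.1. Take norms and apply Lemma 2.

(b) Since $s=t$, both expectations in $\beta^*$ equal $\|as_2-bt_2\|$ by (2). This norm is at least $|\int(as_2-bt_2)|=D_3$. For the upper bound, take norms in

$$
as_2-bt_2=\eta(s_2-t_2)+(a-\eta)s_2-(b-\eta)t_2,
$$

and note that $a-\eta$ and $b-\eta$ are nonnegative with sum $D_3$.

(c) Under the two conditions, $\beta^*_{\rm con}\le\kappa D_3<D_3$, and (b) gives the rest. If $a=b$, then $D_3=0$ and the strict inequality fails. If $s_1=s_2$ in (a), then $f_s=a$ and $f_t=b$ almost surely in both domains, so $\beta^*_{\rm con}=D_3$. $\blacksquare$

### A.3 Proof of Proposition 1

(a) Take $a=b=\frac12$, $s_2=t_1=p$ and $s_1=t_2=q$. Then $s=t=\tilde s$ and $\beta^*=\frac12\|p-q\|$. The right side of (1) is $\frac12D_1'(P\|Q)$.

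(b) On two points, take $s_1=(1,0)$, $t_1=(0,1)$, $s_2=t_2=(\frac12,\frac12)$ and $a=b=1-\epsilon$, where $0<\epsilon<1$. Then $f_s=(\rho,1)$ and $f_t=(1,\rho)$ with $\rho=(1-\epsilon)/(1+\epsilon)$. Hence $\beta^*=2\epsilon/(1+\epsilon)$, while the right side of (1) is $\lambda\|s-t\|=2\lambda\epsilon$. Divide by $2\epsilon$ and let $\epsilon\to0$.

(c) Take all four conditional distributions equal. Then the marginals agree, $D_1'=0$ and $\beta^*_{\rm cov}=|a-b|$.

(d) Fix $t_i=s_i$ and take distinct $a,b\in(0,1)$. Apply Corollary 1(a) and Lemma 2, once as stated and once with the domains exchanged. Then (1) gives

$$
\delta'\ge\frac{\beta^*}{|a-b|}=\min\Big\{\int_O\frac{s_1s_2}{s},\ \int_O\frac{s_1s_2}{t}\Big\}.
$$

As $a,b\to0$, both integrands tend to $s_2$ on $O$, so Fatou's lemma yields $\delta'\ge\int_Os_2$. Letting $a,b\to1$ yields $\delta'\ge\int_Os_1$ in the same way. $\blacksquare$
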